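# Learning Significant Fourier Feature Pairs for Independence Testing: Time Bounds That Match under Exponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation an independence test needs when it has to discover the frequencies that carry the dependence. Let $(X,Y)\in[0,1]^d$, and suppose that some pair of Fourier features with frequencies at most $N$ has covariance of modulus at least $\varepsilon$, where $\varepsilon\le 1/2$. Put $m=d\log(dN)$ and $\rho=m/\log(1/\varepsilon)$, and assume $\rho\ge2$. We give a test with finite-sample level that learns a feature pair, possibly weaker than the best one, and detects the dependence in time $2^{O(m/\log\rho)}$. It needs no condition on the marginals. Assuming exponential hardness of Learning With Errors (LWE), we prove that this exponent is optimal up to a constant factor whenever $N$ is at least $d$ and an absolute constant. Under the same assumption, in fixed dimension $d$ and as $\varepsilon\to0$, detecting dependence of Wasserstein size $\varepsilon$ in an unknown projection of dimension at most $\sqrt d$ takes time $\varepsilon^{-\Theta(d/\log d)}$. Statistical-query methods need order $\varepsilon^{-d}$.

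## 1 Introduction

The Hilbert–Schmidt Independence Criterion (HSIC) [2] is a standard tool for testing whether two random vectors are independent. With translation-invariant kernels, it averages the squared covariances of pairs of Fourier features, and the kernels decide which frequencies receive weight [3]. For a kernel fixed in advance, the cost of such statistics has been studied extensively [4, 5, 6].

A fixed kernel can miss the relevant frequencies, so adaptive tests learn their features [7] or aggregate several kernels [8]. Ren et al. [1] learn Fourier feature pairs by gradient ascent on an estimate of test power. Each step takes linear time, and they prove uniform convergence of the objective and consistency of the resulting test. These guarantees do not say whether training reaches a significant pair. This leaves a basic question: *if a significant pair exists, how long does it take to find one, or to detect the dependence by any means?*

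Related algorithms come from learning theory and cryptanalysis. Large Fourier coefficients are easy to find when a function can be queried at chosen points [9, 10], but a test sees only random samples. For uniform inputs, Blum, Kalai and Wasserman [11] learn noisy parities in subexponential time by repeatedly subtracting samples that share a bucket. Bleichenbacher [12] uses the same principle on cyclic groups. Later work treats few samples [13], adversarial labels [14] and semirandom refutation [16]. The closest algorithm to ours is that of Kalai, Mansour and Verbin [15]. It allows arbitrary marginals on the Boolean cube, but its output is not a Fourier feature.

On the hardness side, LWE [17] admits a trade-off between dimension and modulus [18], and hidden periodic directions are hard to detect in growing dimension under lattice assumptions [19]. Bucketing is also optimal for average-case $k$-SUM under such assumptions [20]. For Wasserstein distances with hidden low-dimensional structure, statistical-query bounds suggest that efficient methods suffer the curse of dimensionality [21]. We are not aware of earlier matching time bounds for that problem, or for real Fourier features across signal strengths.

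**Contributions.** 1) We learn a significant Fourier pair from bounded data with arbitrary marginals, with an explicit trade-off between time, sample size and significance. 2) Under exponential LWE, we show that the resulting test has the optimal time exponent up to a constant, for $\rho\ge2$ and large $N\ge d$. 3) Under the same assumption, the exponent for dependence in a hidden low-dimensional projection is of order $d/\log d$, and the Sinusoid model of [1] with amplitude at least $0.99$ costs $N^{\Theta(1/\log\log N)}$. 4) We show that statistical-query methods are asymptotically slower. So is maximizing the significance, under Gap-ETH.

**Outline.** Sec. 2 fixes notation and Sec. 3 relates kernels to significant pairs. Sec. 4 constructs the algorithm and Sec. 5 states the main theorems. Sec. 6 applies them to two models, and Sec. 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries and Notations

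We observe i.i.d. copies of $Z=(X,Y)\in[0,1]^{d_x}\times[0,1]^{d_y}$, where $d_x,d_y\ge1$ and $d=d_x+d_y$. The null hypothesis is $\mathcal H_0:\mathbb P_{XY}=\mathbb P_X\mathbb P_Y$. We write $e(t)=\exp(2\pi it)$, and $\log$ has base 2. For $\omega=(\omega_x,\omega_y)\in\mathbb R^d$, let
$$\Delta(\omega)=\mathbf E\,e(\omega\cdot Z)-\mathbf E\,e(\omega_x\cdot X)\,\mathbf E\,e(\omega_y\cdot Y).$$
By Cauchy–Schwarz, $|\Delta|\le1$.

**Definition 1.** *The pair $\omega$ is $\varepsilon$-significant if $|\Delta(\omega)|\ge\varepsilon$. For $N\ge2$ and $0<\varepsilon\le1/2$, the class $\mathcal A(N,\varepsilon)$ consists of the laws on $[0,1]^d$ that have an $\varepsilon$-significant pair with $\|\omega\|_\infty\le N$. We put*
$$m=d\log(dN),\qquad \rho=m/\log(1/\varepsilon).$$

A test *detects* a class if its Type I error under every product law, and its Type II error on the class, are at most $1/3$. Our upper bounds allow any fixed error levels $\alpha,\beta$. Implied constants depend only on these levels and on the constants in the hardness assumptions, unless a subscript says otherwise.

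Time is measured in bit operations. Our LWE lower bounds hold for randomized circuits with unlimited access to samples, and hence for algorithms. Appendix A gives the conventions and states Assumption 1 (exponential LWE) and Assumption 2 (a consequence of Gap-ETH).

## 3 Revisiting Kernel Learning in the Frequency Domain

For continuous translation-invariant kernels normalized to one at the origin, with product spectral measure $\mu$, we have [1, 3]
$$\mathrm{HSIC}_\mu=\int|\Delta(\omega)|^2\,d\mu(\omega).\tag{1}$$
Suppose that $\mathrm{HSIC}_\mu\ge2\varepsilon^2$ and $\mu\{\|\omega\|_\infty>N\}\le\varepsilon^2$. Then the law belongs to $\mathcal A(N,\varepsilon)$.

Conversely, an $\varepsilon$-significant pair gives the kernels $\cos(2\pi\omega_x\cdot(x-x'))$ and $\cos(2\pi\omega_y\cdot(y-y'))$, whose HSIC is at least $\varepsilon^2/2$. Up to constants in $\varepsilon$, detecting $\mathcal A(N,\varepsilon)$ therefore means detecting every law that has HSIC at least $\varepsilon^2$ for some such kernels concentrated in the band. This covers the Gaussian, Laplace and Mahalanobis families of [1] once their bandwidths are bounded below.

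**Example.** After rescaling and adding an amplitude $\lambda$, the Sinusoid model of [1] has density
$$1+\lambda\sin(2\pi\omega_0x)\sin(2\pi\omega_0y)\quad\text{on }[0,1]^2,\qquad \omega_0\in\{1,\dots,N\}.\tag{2}$$
Ren et al. observe that the Gaussian criterion decays like $\omega_0^{-2}$ even at its best bandwidth. Yet $|\Delta(\omega_0,\omega_0)|=\lambda/4$ for every $\omega_0$. The signal stays strong, and the difficulty lies in locating it.

## 4 Learning Significant Fourier Feature Pairs

### 4.1 From Real Frequencies to a Finite Group

Take two observations $(X,Y),(X',Y')$ and a fair sign $\sigma$. Set $W=(X,Y)$ if $\sigma=1$, and $W=(X,Y')$ otherwise. We call $(W,\sigma)$ a *signed point*. It satisfies
$$\mathbf E[\sigma e(\omega\cdot W)]=\Delta(\omega)/2.\tag{3}$$

Let $S=\lceil3dN\rceil$, and let $Q$ be the least power of two that is at least $7dS$. From two independent signed points, form
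$$V=\lfloor S(W-W')+U\rfloor,\qquad w=\sigma\sigma',$$
where $U$ is uniform on $[0,1)^d$ and the floor is taken coordinatewise. Put $\Psi(\theta)=\mathbf E[w\,e(\theta\cdot V)]$.

Write $\operatorname{sinc}(x)=\sin(\pi x)/(\pi x)$. Let $\mu_\theta$ give mass $\prod_i\operatorname{sinc}^2(\theta_i+j_i)$ to the frequency $S(\theta+j)$, for each $j\in\mathbb Z^d$.

**Lemma 1** (Rounding). *The measure $\mu_\theta$ is a probability measure, and $\Psi(\theta)=\frac14\int|\Delta|^2d\mu_\theta$. For a law in $\mathcal A(N,\varepsilon)$, some $\theta\in Q^{-1}\mathbb Z^d$ has $\Psi(\theta)\ge\varepsilon^2/16$.*

Thus each character of $G=\mathbb Z_Q^d$ represents a criterion of the form (1). The size of $G$ does not depend on $\varepsilon$. Indeed $Q\le56d^2N$ and $dN\ge4$, so $\ell:=\log|G|\le5m$.

### 4.2 Searching by Repeated Squaring

A *list* $L$ is a finite sequence of items $(v,w)$ with $v\in G$ and $w\in[-1,1]$. For a character $\chi$, let $\widehat L(\chi)$ be the average of $w\chi(v)$ over the list.

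Fix an integer $a\ge1$ and put $B=2^{\lceil\ell/a\rceil}$. Order the $\ell$ bits of $v$ coordinate by coordinate, least significant first. Let $G_j$ consist of the elements whose first $\min\{\ell,j\log B\}$ bits vanish. Then $G=G_0\supseteq\dots\supseteq G_a=\{0\}$ is a chain of subgroups, with each index at most $B$.

Consider a list on $G_{j-1}$, and let $f_C$ be the fraction of its items in the coset $C$ of $G_j$. Draw an item $(v,w)$ uniformly. Then draw $(v',w')$ uniformly, with replacement, among the items in the same coset $C$. The *merged item* is
$$\Big(v-v',\ \ ww'\,\frac{f_C}{f_C+1/B}\Big),$$
and it lies on $G_j$. For a character $\psi$ of $G_j$, let $M(\psi)$ be the expectation of its weight times $\psi(v-v')$.

**Lemma 2** (Two-sided squaring). *For every list $L$ on $G_{j-1}$ and every character $\psi$ of $G_j$,*
$$\tfrac12\max_\chi|\widehat L(\chi)|^2\ \le\ M(\psi)\ \le\ B\max_\chi|\widehat L(\chi)|^2,\tag{4}$$
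*where $\chi$ ranges over the extensions of $\psi$ to $G_{j-1}$.*

Subtraction within buckets comes from [11], and the left inequality is a convexity step in the spirit of [15]. The term $1/B$ in the weight gives the right inequality, however unevenly the buckets are filled. That inequality lets us recover a character backwards. Each backward step takes a square root, so the losses multiply to at most $B^{1/2+1/4+\cdots}\le B$, up to a constant. We shrink this last factor by first summing $t$ items, a device used in [13] to generate new samples.

For a target $0<\gamma\le1/2$, set
$$t=\Big\lceil\frac{\log(32B)}{2^a\log(1/\gamma)}\Big\rceil,\qquad \eta=\frac{\gamma^t}{8},\qquad \tau=\frac{\eta^{2^a}}{4B},\qquad R=\lceil C\tau^{-2}(\ell+a)\rceil,$$
where $C$ is a large constant. The procedure $\mathrm{Search}(L,\gamma,a)$ has three steps.

1. Form a list $L_0$ of $R$ independent items. Each is obtained by drawing $t$ items of $L$ with replacement, adding their group elements and multiplying their weights.
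2. For $j=1,\dots,a$, form $L_j$ from $R$ independent merged items of $L_{j-1}$.
3. Let $\chi_a$ be the only character of $G_a$. For $j=a,\dots,1$, let $\chi_{j-1}$ be the extension of $\chi_j$ that maximizes $|\widehat L_{j-1}|$. Return $\chi_0$.

**Proposition 1** (Search). *If $\max_\chi|\widehat L(\chi)|\ge\gamma$, then $|\widehat L(\chi_0)|\ge\gamma^{1+2^a}$ with probability at least $1-\beta/4$. The running time is polynomial in $|L|$, $2^{\ell/a}$ and $\gamma^{-2^a}$.*

### 4.3 The Overall Learning Framework

As in [1], the data used for learning are kept apart from the data used for testing.

---

**Algorithm 1** Learning and testing

**Input:** samples, band $N$, significance $\varepsilon$, parameter $K\ge12$, level $\alpha$.

1. Set $a=\lfloor\log(K/6)\rfloor$, $\gamma=\varepsilon^2/32$ and $\delta=\gamma^{1+2^a}$.
2. Build a list $L$ of $\lceil C\ell/\delta^2\rceil$ independent items $(V\bmod Q,\,w)$.
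3. Run $\mathrm{Search}(L,\gamma,a)$ and write its output as $v\mapsto e(\hat\theta\cdot v)$.
4. Draw $J=\lceil C/\delta\rceil$ frequencies from $\mu_{\hat\theta}$. Estimate $\Delta$ at each by (3), using $\lceil C\delta^{-1}\log J\rceil$ fresh signed points. Let $\hat\omega$ have the estimate of largest modulus.
5. Take $n'=\lceil C\varepsilon^{-2K}\rceil$ fresh signed points. Reject $\mathcal H_0$ if
$$\Big|\frac1{n'}\sum_i\sigma_i\,e(\hat\omega\cdot W_i)\Big|>2\sqrt{\ln(4/\alpha)/n'}.$$

---

## 5 Theoretical Results

The first two theorems use no hardness assumption.

**Theorem 1** (Learning). *Let $K\ge12$. For every law in $\mathcal A(N,\varepsilon)$, Lines 1–4 return an $\varepsilon^K$-significant pair with probability at least $1-\beta$. The pair may lie outside the band. They use $O(m\varepsilon^{-4K})$ observations and time*
$$2^{O(m/\log K)}\,\varepsilon^{-O(K)}.\tag{5}$$

**Theorem 2** (Testing). *Algorithm 1 has Type I error at most $\alpha$ under every product law and Type II error at most $\beta$ on $\mathcal A(N,\varepsilon)$. It obeys the sample and time bounds of Theorem 1. If $\rho\ge2$ and $K=\max\{12,\sqrt\rho\}$, its running time is $2^{O(m/\log\rho)}$.*

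The next theorem applies to every test, whether or not it uses kernels or Fourier features.

**Theorem 3** (Optimality). *Under Assumption 1, there are constants $c,C>0$ with the following property. If $N\ge\max\{d,C\}$, $\varepsilon\le1/2$ and $\rho\ge2$, then every test that detects $\mathcal A(N,\varepsilon)$ needs time at least $2^{cm/\log\rho}$.*

In this range, and under Assumption 1, the optimal time $T$ therefore satisfies
$$\log T\ \asymp\ \frac{d\log N}{\log\big(d\log(dN)/\log(1/\varepsilon)\big)}.$$
Learning one pair and then testing with it attains this order.

Theorem 1 may return a weaker pair than the best one. Some loss is unavoidable at this speed.

**Proposition 2** (Maximization is harder). *Let $d_x=d_y=1$. Under Assumption 2, there is $c>0$ such that for every $A>1$, some constant $\varepsilon>0$ has the following property. No algorithm running in time $O(N^c)$ returns, with probability at least $2/3$ for every law in $\mathcal A(N,\varepsilon)$, a pair with*
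$$|\Delta(\hat\omega)|\ge A^{-1}\max_{\|\omega\|_\infty\le N}|\Delta(\omega)|.$$

On the same class, Theorem 2 tests in time $N^{o(1)}$.

## 6 Performance Evaluation

Our evaluation is analytical. We consider two models suggested by the experiments in [1].

### 6.1 Results on Hidden Projections

In the independent subspace experiment of [1], random rotations conceal a low-dimensional dependence. A model-free measure of such dependence is the projection robust Wasserstein distance [21, 22]
$$\mathcal W_k=\sup_{\Pi,f}\int f(\Pi z)\,d(\mathbb P_{XY}-\mathbb P_X\mathbb P_Y)(z).$$
Here $\Pi$ ranges over $k\times d$ matrices with orthonormal rows, and $f$ over 1-Lipschitz functions on $\mathbb R^k$.

**Theorem 4** (Hidden projections). *There are constants $c,C>0$, independent of $d$ and $k$, such that the following holds for $d\ge2$, $1\le k\le\sqrt d$ and $\varepsilon\le\varepsilon_0(d)$. The laws on $[0,1]^d$ with $\mathcal W_k\ge\varepsilon$ can be detected in time $\varepsilon^{-Cd/\log d}$. Under Assumption 1, detecting them needs time at least $\varepsilon^{-cd/\log d}$.*

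A test may ignore surplus observations. So, under Assumption 1 and for fixed $d$, the best separation attainable in time linear in the sample size $n$ is
$$n^{-\Theta((\log d)/d)}.$$
The dependence of this exponent on $d$ is computational: the proof also shows that $\varepsilon^{-O(k)}$ observations suffice when more time is allowed.

### 6.2 Results on the Sinusoid Model

**Theorem 5** (Sinusoid). *Consider the laws (2) with unknown $\omega_0\le N$ and unknown $\lambda\in[0.99,1]$. As $N\to\infty$, they can be detected in time $N^{O(1/\log\log N)}$. Under Assumption 1, distinguishing them from the uniform law needs time $N^{\Omega(1/\log\log N)}$.*

With uniform marginals, this order is what the cryptanalytic results [11, 12, 18] lead one to expect. Our reduction produces exactly the density (2).

### 6.3 Comparison with Statistical Queries

A statistical-query method [25] asks for expectations of functions $\varphi:[0,1]^d\to[-1,1]$ and receives answers with arbitrary error at most $\tau$. This is the usual idealization of grid search and gradient training based on feature averages. We measure the cost of $J$ queries by $J/\tau^2$. The standard orthogonality argument [26] gives the following bounds.

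**Proposition 3** (Statistical queries). *For integer $N$, detection by statistical queries costs at least $N^d/2$ on $\mathcal A(N,1/2)$, and at least $N$ on the class of Theorem 5. On the class of Theorem 4 it costs at least $c_d\varepsilon^{-d}$.*

Table 1: Detection costs. The lower bounds in the last column use Assumption 1.

| Alternative | Statistical queries | Optimal time |
|---|---|---|
| $\mathcal A(N,1/2)$, large $N\ge d$ | $2^{\Omega(m)}$ | $2^{\Theta(m/\log m)}$ |
| $\mathcal W_k\ge\varepsilon$, $k\le\sqrt d$, $d$ fixed, $\varepsilon\to0$ | $\Omega_d(\varepsilon^{-d})$ | $\varepsilon^{-\Theta(d/\log d)}$ |
| Sinusoid, $\lambda\ge0.99$ | $\Omega(N)$ | $N^{\Theta(1/\log\log N)}$ |

## 7 Conclusion

For bounded data with arbitrary marginals, a significant Fourier pair can be learned without scanning the frequency band, at the price of some loss in significance. Under exponential LWE, the resulting test has the optimal time exponent up to a constant, in the range of Theorem 3. For hidden low-dimensional projections, this exponent is of order $d/\log d$. It remains open whether the trade-off (5) is optimal among tests restricted to very few observations.

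# Appendix

## A Assumptions

**Assumption 1** (Exponential LWE). *There are constants $c_0,C_0>0$ such that the following holds for all large $r$. Let $q$ be the least power of two that is at least $r^2$. Let $D$ be the law on $\mathbb Z$ with weights proportional to $\exp(-\pi x^2/(C_0^2r))$, and draw $s\sim D^r$ once. No randomized circuit of size $2^{c_0r}$ distinguishes, with advantage at least $1/4$, independent samples*
$$(u,\ b=u\cdot s+\xi\bmod q),\qquad u\sim\mathrm{Unif}(\mathbb Z_q^r),\quad\xi\sim D,$$
*from independent uniform samples on $\mathbb Z_q^r\times\mathbb Z_q$.*

Noise of width $\Theta(\sqrt r)$ is the scale in Regev's worst-case reduction [17]. Drawing the secret from the noise law is the standard normal form [23]. The standard attacks take exponential time at these parameters [24].

**Assumption 2.** *There are $\eta_0,c_1>0$ such that no randomized algorithm approximates Max-Cut on $r$-vertex graphs within a factor $1-\eta_0$ in time $O(2^{c_1r})$.*

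This follows from randomized Gap-ETH [27, 28] through the linear-size gap-preserving reductions of [29].

**Computational conventions.** Real observations are read through their binary expansions. An algorithm running in time $T$ gives a circuit of size $T^{O(1)}$, so passing between the two changes only constants in our exponents.

We describe Algorithm 1 with exact reals. If $T$ denotes its time bound, it is enough to perform every numerical step and random draw with accuracy $T^{-O(1)}$. The indices drawn from $\mu_\theta$ have tails of order $1/x$ and may be truncated at $T^{O(1)}$. These errors are absorbed by enlarging $C$. Adding the numerical error bound to the threshold in Line 5 preserves the level.

## B Auxiliary Lemmas

We use two standard facts. First, for an average $\bar\zeta$ of $R$ i.i.d. complex variables of modulus at most one, Hoeffding's inequality gives
$$\mathbb P(|\bar\zeta-\mathbf E\bar\zeta|>\tau)\le4\exp(-R\tau^2/4).\tag{6}$$
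Second, for $\xi\sim D$ and $v=C_0^2r$, Poisson summation gives
$$\mathbf E\,e(\theta\xi)=\frac{\sum_{j\in\mathbb Z}\exp(-\pi v(j+\theta)^2)}{\sum_{j\in\mathbb Z}\exp(-\pi vj^2)}\ge\exp(-\pi v\theta^2).\tag{7}$$
The inequality follows by pairing $j$ with $-j$ and using $\cosh\ge1$. Letting $\theta\to0$ gives $\mathbf E\xi^2\le v/(2\pi)$.

Every nonzero even integer has less mass under $D$ than its neighbor toward zero, and $D(0)\to0$ as $r\to\infty$. Hence $s\sim D^r$ has an odd entry with probability $1-o(1)$.

### B.1 Proof of Lemma 1

For real $x$, the variable $\lfloor x+U_1\rfloor$ equals the integer $v$ with probability $(1-|x-v|)_+$. The Fourier transform of this triangle function is $\operatorname{sinc}^2$. Poisson summation therefore gives the absolutely convergent expansion
$$\mathbf E\,e(\theta\lfloor x+U_1\rfloor)=\sum_{j\in\mathbb Z}\operatorname{sinc}^2(\theta+j)\,e((\theta+j)x).$$
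At $x=0$, it shows that the weights sum to one. Apply the expansion in each coordinate with $x=S(W_i-W_i')$. By (3),
$$\mathbf E[w\,e(\omega\cdot(W-W'))]=|\Delta(\omega)|^2/4,$$
and the formula for $\Psi$ follows.

Let $\omega$ be $\varepsilon$-significant with $\|\omega\|_\infty\le N$. Since $\operatorname{sinc}^2(x)\ge1-\pi^2x^2/3$ and $|\omega_i|/S\le1/(3d)$, the measure $\mu_{\omega/S}$ gives mass at least $1/2$ to $\omega$. Hence $\Psi^*:=\max\Psi\ge\varepsilon^2/8$.

Because $\|V\|_\infty\le S$, the function $\Psi$ is a nonnegative trigonometric polynomial of degree at most $S$ in each variable. Bernstein's inequality gives $|\partial_i\Psi|\le2\pi S\Psi^*$. Moving a maximizer to the nearest point of $Q^{-1}\mathbb Z^d$ loses at most $\pi dS\Psi^*/Q\le\Psi^*/2$. $\square$

### B.2 Proof of Lemma 2

Fix any extension $\chi$ of $\psi$. For each coset $C$, put
$$z_C=\frac1{|L|}\sum_{(v,w)\in L,\ v\in C}w\chi(v).$$
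Then $\widehat L(\chi)=\sum_Cz_C$. Conditioning on the coset drawn gives
$$M(\psi)=\sum_{C:f_C>0}f_C\cdot\frac{f_C}{f_C+1/B}\cdot\frac{|z_C|^2}{f_C^2}=\sum_C\frac{|z_C|^2}{f_C+1/B}.$$
There are at most $B$ cosets, so $\sum_C(f_C+1/B)\le2$. Cauchy–Schwarz now gives $|\widehat L(\chi)|^2\le2M(\psi)$.

The extensions of $\psi$ are the products of $\chi$ with the characters of $G_{j-1}/G_j$. By Parseval's identity on this quotient, $\sum_C|z_C|^2$ is the average of $|\widehat L|^2$ over the extensions. Since $M(\psi)\le B\sum_C|z_C|^2$, the upper bound follows. $\square$

## C Proof of Proposition 1

**Step 1: concentration.** The mean of $\widehat L_0(\chi)$ is $\widehat L(\chi)^t$. Given $L_{j-1}$, the mean of $\widehat L_j(\psi)$ is the quantity $M(\psi)$ for $L_{j-1}$. There are at most $(a+1)2^\ell$ such averages. By (6), all of them are within $\tau$ of their means with probability at least $1-\beta/4$. We work on this event. Note that $\tau\le\eta^{2^j}/(4B)$ for $0\le j\le a$.

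**Step 2: the signal survives.** Put $x_j=\max|\widehat L_j|$. We claim that $x_j\ge4\eta^{2^j}$. First, $x_0\ge8\eta-\tau\ge4\eta$. Inductively, the left side of (4) gives
$$x_j\ge x_{j-1}^2/2-\tau\ge8\eta^{2^j}-\tau\ge4\eta^{2^j}.$$

**Step 3: the backward choices stay large.** Put $y_j=|\widehat L_j(\chi_j)|$. We claim that $y_j\ge\eta^{2^j}/(2B)$. This holds for $j=a$, because $y_a=x_a$. If it holds for $j$, the right side of (4) and the choice of $\chi_{j-1}$ give
$$By_{j-1}^2\ge y_j-\tau\ge\eta^{2^j}/(4B),$$
which is the claim for $j-1$. Consequently
$$|\widehat L(\chi_0)|^t\ge y_0-\tau\ge\frac{\eta}{4B}=\frac{\gamma^t}{32B}.$$
The choice of $t$ ensures $(32B)^{-1/t}\ge\gamma^{2^a}$, which proves the guarantee.

**Step 4: time.** We have $2^at\log(1/\gamma)\le\log(32B)+2^a\log(1/\gamma)$. Therefore
$$\log(1/\tau)=O\big(\ell/a+2^a\log(1/\gamma)\big).$$
Building the lists, sorting them by coset and trying at most $B$ extensions per level takes time polynomial in $|L|,R,B,t,a,\ell$. Finally, $t=O(\ell)$, and $\log\ell=O(\ell/a+2^a)$ as one sees by treating $2^a\ge\ell$ and $2^a<\ell$ separately. This gives the stated bound. $\square$

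## D Proofs of Theorems 1 and 2

By (6) and a union bound over $G$, with probability at least $1-\beta/4$ the list in Line 2 satisfies $|\widehat L-\Psi|\le\delta/2$ at every character. Lemma 1 then gives $\max|\widehat L|\ge2\gamma-\delta/2\ge\gamma$.

By Proposition 1, except with probability $\beta/4$, the output of Line 3 has $\Psi(\hat\theta)\ge\delta/2$. Thus $\int|\Delta|^2d\mu_{\hat\theta}\ge2\delta$. Since $|\Delta|\le1$,
$$\mu_{\hat\theta}\{|\Delta|^2\ge\delta\}\ge\delta.$$
Except with probability $\beta/4$, one of the $J$ candidates therefore has $|\Delta|\ge\sqrt\delta$. By (6), except with probability $\beta/4$, all $J$ estimates have error at most $\sqrt\delta/4$. It follows that $|\Delta(\hat\omega)|\ge\sqrt\delta/2$.

Now $\gamma\ge\varepsilon^7$, $a\ge1$ and $6\cdot2^a\le K$. Hence
$$\sqrt\delta/2\ge\varepsilon^{3.5(1+2^a)+1}\ge\varepsilon^K.$$
In particular $\delta^{-2}\le\varepsilon^{-4K}$, which gives the sample bound. Since $a=\Theta(\log K)$ and $\ell\le5m$, Proposition 1 gives (5). This proves Theorem 1.

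For Theorem 2, condition on $\hat\omega$. Under $\mathcal H_0$, the summands in Line 5 have mean zero, so (6) bounds the rejection probability by $\alpha$. Under the alternative, apply Theorem 1 with $\beta/2$. When learning succeeds, the summands have a mean of modulus at least $\varepsilon^K/2$. For large $C$, (6) bounds the acceptance probability by $\beta/2$.

Finally, let $K=\max\{12,\sqrt\rho\}$ and $\rho\ge2$. Then both $m/\log K$ and $K\log(1/\varepsilon)=Km/\rho$ are $O(m/\log\rho)$. $\square$

## E Proof of Theorem 3

We reduce LWE samples modulo a small number $p$, which shrinks the search space and weakens the signal. We then pack many coordinates into each real number. The packing is an elementary form of the dimension–modulus trade-off [18].

**Step 1: parameters.** By symmetry, assume $d_x\ge d/2$. Fix $C_1$ with $C_1^2\ln2\ge4+\pi C_0^2$, and let $p$ be the least power of two that is at least $C_1\sqrt\rho$. Since $\rho\le m\le2N\log N$, we have $p\le N$ once $N$ exceeds a constant.

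Let $h\ge1$ be the largest integer with $p^{2h-1}\le N$, and put $r=d_xh$. Then $p^h\le N<p^{3h}$. Using $d\log N\le m\le2d\log N$, we obtain
$$\frac{m}{12\log p}\le r\le m.$$
Thus $r=\Omega(m/\log\rho)$, and in particular $r=\Omega(m/\log m)$. For $N$ above a constant, $r$ is large enough for Assumption 1, and $p\le2C_1\sqrt m\le q$. Hence $p$ divides $q$.

**Step 2: the embedding.** Index the $r$ coordinates by $(i,l)$, where $1\le i\le d_x$ and $0\le l<h$. Given a sample $(u,b)$, let $\bar u_{il}\in\{0,\dots,p-1\}$ be $u_{il}$ modulo $p$. Set
$$X_i=\sum_{l=0}^{h-1}\frac{\bar u_{il}}{p^{2l+1}},\qquad Y_1=\frac{b\bmod p}{p},$$
and set the other coordinates of $Y$ to zero. These numbers lie in $[0,1)$ and have finite binary expansions. If $(u,b)$ is uniform, then $X$ and $Y$ are independent.

**Step 3: a significant pair.** Fix an LWE secret $s$ with an odd entry. Let $\bar s_{il}\in(-p/2,p/2]$ be its residues modulo $p$, and put
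$$\omega_i=\sum_{l=0}^{h-1}\bar s_{il}\,p^{2l}.$$
Then $|\omega_i|\le p^{2h-1}\le N$. In $\omega_i/p^{2l+1}$, the digits above position $l$ contribute an integer. The digits below it contribute a number $\zeta_{il}$ with
$$|\zeta_{il}|\le\frac1{2(p^2-1)}\le p^{-2}.$$
The digit at position $l$ contributes $\bar s_{il}/p$. As $Y_1\equiv(\bar u\cdot\bar s+\xi)/p$ modulo one,
$$Y_1-\omega\cdot X\equiv\frac{\xi}{p}-\sum_{i,l}\zeta_{il}\bar u_{il}\pmod1.$$

The terms on the right are independent. Centering $\bar u_{il}$ and using $\cos x\ge1-x^2/2$ gives
$$|\mathbf E\,e(\zeta_{il}\bar u_{il})|\ge1-2\pi^2p^{-4}\cdot\frac{p^2}{12}\ge\exp(-4/p^2).$$
Together with (7), and with $r/p^2\le\log(1/\varepsilon)/C_1^2$, this yields
$$|\mathbf E\,e(Y_1-\omega\cdot X)|\ge\exp\big(-(4+\pi C_0^2)r/p^2\big)\ge\varepsilon.$$
Because $s$ has an odd entry, $b\bmod p$ is uniform and $\mathbf E\,e(Y_1)=0$. So the pair $(-\omega,(1,0,\dots,0))$ is $\varepsilon$-significant, and the law lies in $\mathcal A(N,\varepsilon)$.

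**Step 4: conclusion.** Compose the embedding with a test of circuit size $T$. The result has size $T\cdot\mathrm{poly}(r)$, and it distinguishes LWE samples from uniform ones with advantage at least $1/3-o(1)\ge1/4$. Assumption 1 gives
$$T\ge2^{c_0r}/\mathrm{poly}(r)=2^{\Omega(m/\log\rho)}.\qquad\square$$

## F Proof of Theorem 4

Write $\nu=\mathbb P_{XY}-\mathbb P_X\mathbb P_Y$. It has total mass zero and total variation norm at most two.

**Upper bound.** Suppose $\mathcal W_k\ge\varepsilon$. Choose $\Pi$ and $f$ with $\int f(\Pi z)\,d\nu\ge\varepsilon/2$ and $f(0)=0$. Clip $f(x)$ to the interval with endpoints $\pm(2\sqrt d-\|x\|_2)_+$. This preserves the Lipschitz constant and the values on $\|x\|_2\le\sqrt d$, and it ensures $\|f\|_1\le C_d$.

Fix a Schwartz function $\phi$ on $\mathbb R^k$ with integral one and Fourier transform supported in the unit ball. Put $\phi_F(x)=F^k\phi(Fx)$. Then $\|f-f*\phi_F\|_\infty\le C_k/F$. With $F=8C_k/\varepsilon$, Fourier inversion gives
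$$\frac\varepsilon4\le\int(f*\phi_F)(\Pi z)\,d\nu=\int_{\|x\|_2\le F}\hat f(x)\hat\phi(x/F)\,\Delta(\Pi^\top x)\,dx\le C_d'F^k\max_{\|\omega\|_\infty\le F}|\Delta(\omega)|.$$
For $\varepsilon\le\varepsilon_0(d)$, the law therefore belongs to $\mathcal A(\varepsilon^{-2},\varepsilon^{k+2})$, and this class has $m\le3d\log(1/\varepsilon)$.

Theorem 2 detects it with $\varepsilon^{-O(kK)}$ observations in time $\varepsilon^{-O(d/\log K+kK)}$. The choice $K=\max\{12,d^{1/4}\}$ gives the time bound. The choice $K=12$ gives the sample bound stated after the theorem.

**Lower bound.** An $\varepsilon'$-significant pair $\omega$ is nonzero. Take $\Pi=\omega^\top/\|\omega\|_2$ and
$$f(x)=\frac{\cos(2\pi\|\omega\|_2x-\arg\Delta(\omega))}{2\pi\|\omega\|_2}.$$
This shows that every law in $\mathcal A(N,\varepsilon')$ satisfies
$$\mathcal W_k\ge\mathcal W_1\ge\frac{\varepsilon'}{2\pi\sqrt d\,N}.\tag{8}$$
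Set $N=\varepsilon^{-1/3}$ and $\varepsilon'=\varepsilon^{1/3}$. For small $\varepsilon$, the right side of (8) is at least $\varepsilon$, and $N\ge\max\{d,C\}$. The class has $m\ge(d/3)\log(1/\varepsilon)$ and $d\le\rho\le2d$. Theorem 3 completes the proof. $\square$

## G Proof of Theorem 5

The class is contained in $\mathcal A(N,0.24)$, where $m\asymp\rho\asymp\log N$. Theorem 2 gives the upper bound.

For the lower bound, let $r$ be the largest integer with $(2r^2)^r\le N$. Then $r\asymp\log N/\log\log N$ and $q^r\le N$. We transform LWE samples using a Riesz product of Fejér–Korovkin kernels.

**Step 1: the kernel.** Put $g_i=2q^{-1/2}\sin(2\pi i/q)$ for $0\le i\le q/2$, and $g_i=0$ otherwise. Let $\kappa(x)=|\sum_ig_ie(ix)|^2$. Since $\sum_i g_i^2=1$, this is a probability density on $[0,1]$ and a trigonometric polynomial of degree less than $q/2$. Its coefficients $\hat\kappa(j)=\sum_ig_ig_{i+j}$ lie in $[0,1]$. As $\sum_i(g_{i+1}-g_i)^2\le8\pi^2/q^2$, the triangle inequality in $\ell^2$ gives
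$$1-\hat\kappa(j)=\tfrac12\sum_i(g_{i+j}-g_i)^2\le40j^2/q^2.\tag{9}$$

**Step 2: one real coordinate.** Given $(u,b)$, draw $x\in[0,1]$ with density
$$R_u(x)=\prod_{l=0}^{r-1}\kappa(q^lx-u_l/q)=\sum_{j}\Big(\prod_l\hat\kappa(j_l)\Big)\,e\Big(x\sum_lj_lq^l-\frac{j\cdot u}{q}\Big).$$
The sum runs over integer vectors with $\|j\|_\infty<q/2$. Among these, only $j=0$ has $\sum_lj_lq^l=0$, so $R_u$ integrates to one. Averaging over $u$ also leaves only $j=0$, so $x$ is uniform.

For an LWE secret with $\|s\|_\infty<q/2$, multiplying by $e(b/q)$ before averaging leaves only $j=s$. Thus
$$\mathbf E[e(b/q)\mid x]=\lambda_s\,e(\omega_sx),\qquad \omega_s=\sum_ls_lq^l,\qquad\lambda_s=\mathbf E\,e(\xi/q)\prod_l\hat\kappa(s_l).$$
Since $\mathbf E\|s\|_2^2=O(r^2)$, we have $0<\|s\|_2^2\le r^3$ with probability $1-o(1)$. For large $r$ and such $s$, we get $\|s\|_\infty<q/2$ and $1\le|\omega_s|\le N$. By (7) and (9), $1\ge\lambda_s\ge1-O(1/r)$.

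**Step 3: the pair.** Take two independent transformed samples $(x,b)$ and $(y,b')$. Output $(x,y)$ with probability
$$\tfrac12\big(1+\sin(2\pi b/q)\sin(2\pi b'/q)\big),$$
and output $(x,1-y)$ otherwise. The output has density
$$1+\lambda_s^2\sin(2\pi\omega_sx)\sin(2\pi\omega_sy).$$
This is (2) with $\omega_0=|\omega_s|$ and, for large $r$, amplitude at least $0.99$. If the input samples are uniform, then so is the output.

**Step 4: implementation.** To sample from $R_u$, first draw $x_{r-1}$ from $\kappa(\cdot-u_{r-1}/q)$. Given $x_{l+1}$, choose $x_l$ among the $q$ solutions of $qx_l\equiv x_{l+1}\pmod1$, with probabilities $\kappa(x_l-u_l/q)/q$. These sum to one because $\kappa$ has degree less than $q$. The resulting $x_0$ has density $R_u$.

The distribution function of $\kappa$ is explicit, and $q$ is a power of two. Hence the first $T$ bits of $T$ observations can be generated within total variation $0.01$ by a circuit of size $\mathrm{poly}(T,r)$. A test of cost $T$ then distinguishes LWE samples with advantage at least $1/4$. Assumption 1 gives $T\ge2^{\Omega(r)}=N^{\Omega(1/\log\log N)}$. $\square$

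## H Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Take a graph on $\{1,\dots,r\}$ whose maximum cut contains a fraction $v\ge1/2$ of the edges. Fix an even integer $p\ge4$.

Define a random pair $(x,\sigma)$ as follows. With probability $1/2$, it equals $(0,1)$. Otherwise it equals $(\pm p^{-i}\pm p^{-j},-1)$, for a uniform edge $\{i,j\}$ and independent fair signs. Then $\mathbf E\sigma=0$, and
$$F(\omega):=\mathbf E[\sigma e(\omega x)]=\operatorname*{avg}_{\{i,j\}}\frac{1-\cos(2\pi\omega p^{-i})\cos(2\pi\omega p^{-j})}{2}.$$
This expression is multilinear in the cosines, so $0\le F\le v$ everywhere.

Let $s\in\{0,1\}^r$ be an optimal cut, and take $\omega=\sum_js_jp^j/2\le p^r$. Modulo one, $\omega p^{-i}$ is within $1/p$ of $s_i/2$. Choosing $p$ in terms of $\eta_0$ alone, we obtain $F(\omega)\ge(1-\eta_0/2)v$.

From $t$ independent copies of $(x,\sigma)$, put
$$X=\frac12+\frac1t\sum_{i=1}^tx_i,\qquad Y=\frac{1+\prod_i\sigma_i}{2}.$$
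Then $(X,Y)\in[0,1]^2$ and $|\Delta(\omega_x,\omega_y)|=F(\omega_x/t)^t\,|\sin\pi\omega_y|$. The law lies in $\mathcal A(N,4^{-t})$ with $N=tp^r$.

Choose the constant $t$ so that $A^{-1/t}\ge1-\eta_0/2$. Any pair within a factor $A$ of the maximum then satisfies
$$(1-\eta_0)v<F(\hat\omega_x/t)\le v.$$
Evaluating $F$ there approximates Max-Cut. An algorithm with time $O(N^c)$ thus contradicts Assumption 2 when $c$ is small in terms of $p$ and $c_1$. $\square$

**Proof of Proposition 3.** For $\omega\in\{1,\dots,N\}^d$, the density $1+\cos(2\pi\omega\cdot z)$ has uniform marginals for $X$ and $Y$, and $\Delta(\omega)=1/2$. For any query $\varphi$, Bessel's inequality gives
$$\sum_\omega\Big(\int\varphi(z)\cos(2\pi\omega\cdot z)\,dz\Big)^2\le\frac12.$$
The expectation under the uniform law is therefore a legal answer for all but $1/(2\tau^2)$ of these alternatives.

Let the oracle give this answer whenever it is legal, and fix the algorithm's coins. The run agrees with the null run for all but $J/(2\tau^2)$ alternatives. Detection requires $J/(2\tau^2N^d)\ge1/3$, which gives the first bound.

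For (2) with $\lambda=1$, the same argument applies to $N$ orthogonal functions of squared norm $1/4$. For hidden projections, use the first bound and (8) with $N=\lfloor1/(4\pi\sqrt d\,\varepsilon)\rfloor$. $\square$

## I Limitations

The lower bounds for general tests are conditional on Assumption 1, and they match the upper bounds only up to a constant in the exponent. The hard laws in Theorems 3 and 4 have discrete marginals, so smoother classes may be easier. Algorithm 1 takes $N$ and $\varepsilon$ as inputs, and its sample size is larger than the information-theoretic minimum in its dependence on $\varepsilon$. Its constants are large and we have not run experiments, so we make no claim about its speed at the problem sizes studied in [1].
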